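\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Load}{load}
\DeclareMathOperator{\Opt}{opt}
\DeclareMathOperator{\Defect}{defect}
\newcommand{\Nonneg}{\mathbb{R}_{\geq 0}}

\title{Moore's Greedy Algorithm Beyond Deadlines:\\
An Exact Threshold for Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moore's greedy algorithm examines jobs from shortest to longest and
keeps each one that still fits. On one machine with deadlines, it keeps
as many jobs as possible. Menezes and Plaxton recently showed that this
setting is governed by a polymatroid and that the algorithm solves one
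matroid problem for each processing time. We ask which other notions of
``fits'' have this behavior. Each job has a type, and a set of jobs is
feasible if its vector of loads by type lies in a given compact,
down-closed region.

Our first contribution is a complete answer. With each polymatroid we
associate a threshold $\tau\in[0,\infty]$, given by an explicit formula
in its rank function. The algorithm is optimal for all job-sets with
processing times at most $L$ if and only if the region is a polymatroid
and $L\leq\tau$. This is also exactly the condition under which jobs of
any one processing time at most $L$ form a matroid on top of every
feasible set.

Our second contribution concerns longer jobs. Over all polymatroids
with a given finite positive threshold $\tau$, the worst-case
approximation ratio of the algorithm is exactly the least integer $k$
with $L\leq\binom{k+1}{2}\tau$. If processing times may exceed the
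threshold by any fixed factor greater than one, then exact optimization
over general polymatroids is NP-hard. Our third contribution is to
evaluate $\tau$ for preemptive single-machine scheduling with release
times and deadlines, and for matroid polytopes. A matroid polytope has
$\tau=\infty$ exactly when the matroid has no minor isomorphic to the
cycle matroid of $K_4$ minus an edge. In both settings, there are
non-laminar regions on which the algorithm is always optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the following admission problem. We are given jobs, each with
a type and a positive processing time, and a region that describes how
much processing the types can jointly receive. A set of jobs is feasible
if the region can accommodate all of its jobs in full. The goal is to
find a feasible set of maximum cardinality. When the type of a job is
its deadline on a single machine, this is the problem
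$1\mid\mid\sum U_j$ of minimizing the number of late jobs. A type can
also be a time window, a set of eligible servers, or a source in a
network with one sink.

Moore~\cite{Moore68} solved $1\mid\mid\sum U_j$ by scanning the jobs in
nondecreasing order of processing time and accepting a job whenever
feasibility is preserved. We call this rule the greedy algorithm. It
makes sense for every region. For deadlines, Lin and
Wang~\cite{LinWang07} showed that its output also has the least total
processing time among all optimal solutions. Lawler~\cite{Lawler94}
studied related problems in which the best solutions of successive
cardinalities form a tower of sets, including preemptive scheduling
with nested time windows.

The feasible sets of $1\mid\mid\sum U_j$ do not form a matroid, so the
theorem of Rado and Edmonds~\cite{Rado57,Edmonds71} does not account for
Moore's result. Menezes and Plaxton~\cite{MenezesPlaxton26} supplied an
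explanation. Call the jobs with a common processing time a tier. Once
the shorter jobs have been scanned, the subsets of a tier that can be
added form a matroid, and this matroid does not depend on how earlier
ties were broken. They also showed that a job is accepted exactly when
its marginal in a certain polymatroid equals its whole processing time,
and they recovered the tier matroids by contracting this polymatroid
and rounding. They point out that the polymatroid does not replace
their exchange argument, which relies on deadlines.

The rounding step has a counterpart in discrete convex analysis, where
passing to a coarser lattice is called scaling. Scaling is known to
destroy the matroidal exchange property in general~\cite{Murota21} and
to preserve it for laminar structures~\cite{Murota16}. Here a region is
laminar if it is defined by upper bounds on the total loads of a family
of sets, any two of which are disjoint or nested. Thus the earlier work
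offers a sufficient condition, laminarity, but we know of no earlier
condition that is both necessary and sufficient.

This leaves two questions. For which regions is the greedy algorithm
optimal? And when it is not optimal, how long must the jobs be before it
fails, and how badly can it fail?

{\bf Our contributions.} We answer both questions in terms of one
number. Let $f$ be the rank function of a polymatroid on the types. Let
$A$ and $B$ be connected sets of types (definitions appear in
Section~\ref{sec:prelims}), let $C=A\cap B$, and let
\[
\Defect(A,B)=f(A)+f(B)-f(A\cup B)-f(C).
\]
We call $(A,B)$ critical if there are types $a\in A\setminus B$,
$b\in B\setminus A$, and $c\in C$ such that $f(C+a)-f(C)$,
$f(C+b)-f(C)$, and $f(c)$ all exceed this defect. The threshold
$\tau(f)$ is the least defect of a critical pair, or $\infty$ if there
is no such pair.

Our first contribution is a theorem of Rado--Edmonds type for Moore's
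algorithm (Theorem~\ref{thm:main}). For any nonempty compact down-closed
region and any $L>0$, the following are equivalent: the greedy algorithm
is optimal whenever the processing times are at most $L$; every tier
with processing time at most $L$ forms a matroid on top of every feasible
set; the region is a polymatroid with $L\leq\tau(f)$. Hence the tier
matroids of Menezes and Plaxton are the only possible reason for the
algorithm to work on all such job-sets. Under the same condition, their
descriptions of the greedy outputs and of the prefixes of the acceptance
sequence remain valid (Corollary~\ref{cor:structure}). The harder
direction is to turn a critical pair, which may involve many types, into
an instance on which the algorithm fails. We do so by removing one type
at a time with a contraction that stops just short of being complete.

Our second contribution is to determine what happens above the
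threshold. If all processing times are at most
$\binom{k+1}{2}\tau(f)$, then the greedy algorithm accepts at least a
$1/k$ fraction of the optimum (Theorem~\ref{thm:ratio}). In the worst
case over polymatroids with a given finite positive threshold, this is
tight for every $k$ (Theorem~\ref{thm:tight}). So the ratio steps up from
$1$ to $2,3,4,\ldots$ as the processing times pass
$\tau,3\tau,6\tau,\ldots$. The first step is also a barrier for other
algorithms: if processing times may reach $(1+\varepsilon)\tau(f)$ for a
fixed $\varepsilon>0$, then exact optimization over general polymatroids
is NP-hard, and a deterministic algorithm needs exponentially many
evaluations of $f$ (Theorem~\ref{thm:hard}).

Our third contribution is to make the criterion explicit in two
settings. For preemptive scheduling on one machine with release times
and deadlines, $\tau(f)$ can be read off from pairs of windows and the
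windows between them (Theorem~\ref{thm:windows}). This identifies all
systems of windows for which the greedy algorithm is always optimal, a
class that properly contains the nested systems. For matroid polytopes,
the algorithm is always optimal exactly when one five-element minor is
absent (Theorem~\ref{thm:matroid}). By comparison, laminar matroids have
infinitely many excluded minors~\cite{FifeOxley17}.

Section~\ref{sec:prelims} fixes the model and defines the threshold.
Section~\ref{sec:props} proves the approximation guarantee, and
Section~\ref{sec:char} proves the characterization.
Section~\ref{sec:beyond} gives the lower bounds above the threshold.
Section~\ref{sec:eval} evaluates the threshold, and
Section~\ref{sec:concs} closes with two open questions.

\section{Preliminaries}
\label{sec:prelims}

Let $E$ be a finite set of types. For a vector $x$ indexed by $E$ and a
set $T\subseteq E$, we write $x(T)$ for $\sum_{e\in T}x_e$. We write
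$\chi_e$ for the unit vector of type $e$, and we omit the braces around
singletons. A \emph{region} is a nonempty compact set
$K\subseteq\Nonneg^E$ such that $0\leq x\leq y$ and $y\in K$ imply
$x\in K$.

A job $\alpha$ has a type $\alpha.t$ in $E$ and a positive processing
time $\alpha.p$. A job-set is a finite set of jobs; distinct jobs may
agree in both attributes. For any job-set $X$, we define $\Load(X)$ as
$\sum_{\alpha\in X}\alpha.p\,\chi_{\alpha.t}$, and we call $X$
\emph{feasible} if $\Load(X)\in K$. The work of $X$ is its total
processing time. We write $\Opt(S)$ for the largest cardinality of a
feasible subset of $S$. Following~\cite{MenezesPlaxton26}, we write
$S^{<p}$, $S^{=p}$, and $S^{\leq p}$ for the sets of jobs in $S$ with
processing time less than, equal to, and at most $p$.

The greedy algorithm scans $S$ in a shortest-job-first (SJF) order and
accepts each job that forms a feasible set with the jobs accepted before
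it. A \emph{greedy output} for $S$ is the set accepted under some SJF
order. For any positive real $L$, we call $K$ \emph{$L$-exact} if, for
every job-set $S$ with processing times at most $L$, every greedy output
has cardinality $\Opt(S)$. Allowing all tie orders is harmless. Since $K$
is closed and down-closed, slightly shortening the jobs does not change
the feasible subsets of $S$, and in this way any SJF order can be made
the only one.

A \emph{rank function} is a nondecreasing submodular function
$f:2^E\to\Nonneg$ with $f(\emptyset)=0$. Its \emph{polymatroid} is
\[
P(f)=\{x\in\Nonneg^E : x(T)\leq f(T)\text{ for all }T\subseteq E\}.
\]
We write $f(T\mid V)$ for $f(T\cup V)-f(V)$. We use three results of
Edmonds~\cite{Edmonds70}; see also~\cite[Ch.~44]{Schrijver03}.
\begin{itemize}
\item[(P1)] A region $K$ is a polymatroid if and only if, for every
$u\geq0$, all maximal vectors of $\{x\in K : x\leq u\}$ have the same
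coordinate sum.
\item[(P2)] Order a set $U\subseteq E$, and assign to each $e\in U$ the
value $f(e\mid V)$, where $V$ is the set of predecessors of $e$. This
\emph{marginal vector}, extended by zeros, belongs to $P(f)$ and has
coordinate sum $f(U)$.
\item[(P3)] For any $z\geq0$, the function
$f_z(T)=\min_{V\subseteq T}\bigl(f(V)+z(T\setminus V)\bigr)$ is a rank
function, and $P(f_z)=\{x\in P(f): x\leq z\}$.
\end{itemize}

For any sets $A$ and $B$ of types, we define
\[
\omega(A,B)=f(A)+f(B)-f(A\cup B),\qquad
\Defect(A,B)=\omega(A,B)-f(A\cap B).
\]
Both quantities are nonnegative. Since $\omega(A,B)=f(A)-f(A\mid B)$, the
symmetric function $\omega$ is nondecreasing in each argument. A nonempty
set $A$ is \emph{connected} if $\omega(A_1,A_2)>0$ for every partition of
$A$ into two nonempty sets. In a connected set with at least two types,
every type has positive rank.

A pair $(A,B)$ of connected sets is \emph{critical} if there are
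\emph{witnesses} $a\in A\setminus B$, $b\in B\setminus A$, and
$c\in A\cap B$ such that
\begin{equation}
\Defect(A,B)<\min\bigl\{f(a\mid A\cap B),\ f(b\mid A\cap B),\ f(c)\bigr\}.
\label{eq:critical}
\end{equation}
We define the \emph{threshold} $\tau(f)$ as the minimum defect of a
critical pair, where $\min\emptyset=\infty$.

\begin{lemma}
\label{lem:grow}
If $(A,B)$ is critical, then $f(A\cup B)>\max\{f(A),f(B)\}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:critical}, $\omega(A,B)<f((A\cap B)+a)\leq f(A)$, and hence
$f(B)<f(A\cup B)$. The other inequality is symmetric.
\end{proof}

For example, $1\mid\mid\sum U_j$ is the case in which each type $e$ is a
deadline $d_e$ and $f(T)=\max_{e\in T}d_e$ for nonempty $T$. By
Lemma~\ref{lem:grow}, no pair is critical, so $\tau(f)=\infty$.

For any vector $z\geq0$, we define the \emph{excess} of a set $T$ as
$\xi(T)=z(T)-f(T)$, and we call $T$ \emph{overloaded} if $\xi(T)>0$. The
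vector $z$ will be clear from the context. The excess is supermodular,
and
\begin{equation}
\Defect(A,B)=\xi(A\cup B)+\xi(A\cap B)-\xi(A)-\xi(B).
\label{eq:excess}
\end{equation}

\section{Properties of the Greedy Algorithm}
\label{sec:props}

Throughout this section, the region is a polymatroid $P(f)$. Adding one
job to a feasible set can overload many sets of types. The next lemma
bounds the number of types needed to meet all of them.

\begin{lemma}
\label{lem:triangle}
Let $z\geq0$, let $c$ be a type, and let $0<p\leq f(c)$. Assume that every
overloaded set contains $c$ and has excess at most $p$. Let $H$ be an
inclusion-minimal set of types that meets every overloaded set, and
assume that $z_a\geq p$ for all $a\in H$. If $m=|H|\geq2$, then
$p>\binom m2\tau(f)$.
\end{lemma}
\begin{proof}
For $J\subseteq H$, define
\[
\mu(J)=\max\{\xi(T) : T\subseteq E,\ T\cap H\subseteq J\}.
\]
Then $\mu(\emptyset)=0$ and $\mu(H)\leq p$, and the minimality of $H$ gives
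$\mu(a)>0$ for all $a\in H$. Taking the union and intersection of
maximizers shows that $\mu$ is supermodular. In particular,
$\mu(J+a)>\mu(J)\geq0$ for all $a\in H\setminus J$.

We claim that for any $J\subseteq H$ and distinct $a,b\in H\setminus J$,
\begin{equation}
\mu(J+a+b)-\mu(J+a)-\mu(J+b)+\mu(J)\geq\tau(f).
\label{eq:second}
\end{equation}
Let $A$ and $B$ be inclusion-minimal maximizers for $\mu(J+a)$ and
$\mu(J+b)$, and let $C=A\cap B$. Both sets are overloaded, so $c\in C$.
Since $\mu(J+a)>\mu(J)$, we have $a\in A\setminus B$; likewise
$b\in B\setminus A$. By~\eqref{eq:excess}, $\Defect(A,B)$ is at most the left
side of~\eqref{eq:second}. It therefore suffices to show that $(A,B)$ is
critical.

Suppose that $A$ has a partition into nonempty sets $A_1$ and $A_2$ with
$\omega(A_1,A_2)=0$, where $c\in A_1$. Then $\xi(A_2)\leq0$, so
$\xi(A_1)=\xi(A)-\xi(A_2)\geq\xi(A)$, contrary to the minimality of $A$. Thus
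$A$ is connected, and so is $B$. Since $\xi(A\cup B)\leq p$ and $\xi(B)>0$,
equation~\eqref{eq:excess} gives
\[
\Defect(A,B)<p+\xi(C)-\xi(A).
\]
No subset of $A$ has larger excess than $A$. Hence the right side is at
most $p\leq f(c)$, and it is also at most
$z_a+\xi(C)-\xi(C+a)=f(a\mid C)$. By symmetry,
$\Defect(A,B)<f(b\mid C)$. This proves the claim.

Write $H=\{a_1,\ldots,a_m\}$ and $H_i=\{a_1,\ldots,a_i\}$. Applying
\eqref{eq:second} $i-1$ times gives
$\mu(H_i)-\mu(H_{i-1})\geq\mu(a_i)+(i-1)\tau(f)$. Summing over $i$ gives
$p\geq\mu(H)>\binom m2\tau(f)$.
\end{proof}

\begin{lemma}
\label{lem:exchange}
Let $k\geq1$ be an integer, let $X\subseteq Y$ be feasible job-sets, and let
$\alpha\notin Y$ be a job such that $X+\alpha$ is feasible and
$\alpha.p\leq\binom{k+1}2\tau(f)$. Assume that $\beta.p\geq\alpha.p$ for all
$\beta\in Y\setminus X$. Then there is a set $Z\subseteq Y\setminus X$ such that
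$|Z|\leq k$ and $(Y\setminus Z)+\alpha$ is feasible.
\end{lemma}
\begin{proof}
Put $z=\Load(Y+\alpha)$, $c=\alpha.t$, and $p=\alpha.p$. Since $Y$ is feasible,
every overloaded set contains $c$ and has excess at most $p$. Since
$X+\alpha$ is feasible, $p\leq f(c)$ and every overloaded set contains the
type of a job in $Y\setminus X$. Among these types, choose a minimal set $H$
that meets every overloaded set. Then $z_a\geq p$ for all $a\in H$, so
Lemma~\ref{lem:triangle} implies $|H|\leq k$. Let $Z$ contain one job of
$Y\setminus X$ of each type in $H$. Removing $Z$ lowers the load of every
overloaded set by at least $p$.
\end{proof}

The passage from Lemma~\ref{lem:exchange} to an approximation ratio is the
standard argument for $k$-extendible systems~\cite{Mestre06}, restricted
to the exchanges that an SJF scan needs.

\begin{theorem}[Approximation guarantee]
\label{thm:ratio}
Let $k\geq1$ be an integer, and let $X$ be a greedy output for a job-set
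$S$. If every job in $X$ has processing time at most
$\binom{k+1}2\tau(f)$, then $\Opt(S)\leq k|X|$.
\end{theorem}
\begin{proof}
Let $X_i$ consist of the first $i$ accepted jobs. We construct feasible
sets $Y_i$ with $X_i\subseteq Y_i\subseteq S$ and $|Y_i|\geq\Opt(S)-(k-1)i$. Let
$Y_0$ be an optimal solution. Given $Y_i$, let $\alpha$ be the next accepted
job. If $\alpha\in Y_i$, put $Y_{i+1}=Y_i$. Otherwise, note that $X_i+\beta$ is
feasible for each $\beta\in Y_i\setminus X_i$, so $\beta$ was not rejected before
$\alpha$ was scanned. Hence $\beta.p\geq\alpha.p$, and Lemma~\ref{lem:exchange}
yields $Y_{i+1}=(Y_i\setminus Z)+\alpha$. Since $X$ is a maximal feasible subset
of $S$, we have $Y_{|X|}=X$. Thus $|X|\geq\Opt(S)-(k-1)|X|$.
\end{proof}

\section{The Characterization}
\label{sec:char}

We now show that the case $k=1$ of Theorem~\ref{thm:ratio} is the best
possible for every polymatroid. The obstruction is one job that blocks
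two compatible jobs of the same length.

\subsection{Forks}

A \emph{fork of size $p>0$} for a rank function $f$ consists of a vector
$z\geq0$ and three distinct types $a,b,c$ with $z_a,z_b,z_c\geq p$ such that
\[
z-p\chi_c\in P(f),\quad z-p\chi_a-p\chi_b\in P(f),\quad
z-p\chi_a\notin P(f),\quad z-p\chi_b\notin P(f).
\]
Our goal is to obtain a fork from a critical pair. We first give a
construction on three types, and then show how to eliminate the other
types. In the next three lemmas, $\omega$, $\xi$, and defects refer to the
rank function $g$.

\begin{lemma}
\label{lem:three}
Let $g$ be a rank function on a set $U$ of three types, and let $L>0$.
Assume that at least two of the two-element subsets of $U$ are connected,
and that
\begin{equation}
g(e\mid U-e)>\max\{0,\ g(e)-L\}
\label{eq:private}
\end{equation}
for all $e\in U$. Then $g$ has a fork of size at most $L$.
\end{lemma}
\begin{proof}
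Name the types $a,b,c$ so that $\omega(a,b)$ is the smallest of the three
pairwise values of $\omega$. Then $\omega(a,c)$ and $\omega(b,c)$ are positive.
Let
\[
\Delta=\Defect(\{a,c\},\{b,c\})=g(a\mid c)-g(a\mid U-a)=g(b\mid c)-g(b\mid U-b).
\]
By~\eqref{eq:private}, $\Delta\leq g(a)-g(a\mid U-a)<L$. For small
$\varepsilon>0$, put
\[
p=\Delta+2\varepsilon\leq L,\qquad z_a=g(a\mid c)+\varepsilon,\qquad
z_b=g(b\mid c)+\varepsilon,\qquad z_c=g(c).
\]
The excesses are
\begin{gather*}
\xi(a)=\varepsilon-\omega(a,c),\qquad \xi(b)=\varepsilon-\omega(b,c),\qquad \xi(c)=0,\\
\xi(\{a,b\})=\omega(a,b)-\omega(a,c)-\omega(b,c)+2\varepsilon,\\
\xi(\{a,c\})=\xi(\{b,c\})=\varepsilon,\qquad \xi(U)=p.
\end{gather*}
For small $\varepsilon$, the first four are nonpositive. So the overloaded
sets are $\{a,c\}$, $\{b,c\}$, and $U$, each with excess at most $p$. Moreover,
$z_a-p=g(a\mid U-a)-\varepsilon\geq0$ by~\eqref{eq:private}, and likewise
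$z_b\geq p$. Finally, $p=\xi(U)\leq\xi(\{a,b\})+z_c\leq z_c$. The four
conditions for a fork follow from the list of overloaded sets.
\end{proof}

Contracting a type can disconnect a connected set. The next lemma says
that this does not happen if we leave a little of the type's capacity
unused.

\begin{lemma}
\label{lem:contract}
Let $g$ be a rank function on $U$, let $u\in U$, and let
$0<\eta\leq g(u)$. For $T\subseteq U-u$, define
\[
g'(T)=\min\{g(T),\ g(T\mid u)+\eta\}.
\]
Then $g'$ is a rank function, and a vector $x$ on $U-u$ belongs to $P(g')$
if and only if $x+(g(u)-\eta)\chi_u$ belongs to $P(g)$. If $\eta$ is
sufficiently small, then $A-u$ is connected for $g'$ whenever $A\neq\{u\}$ is
connected for $g$.
\end{lemma}
\begin{proof}
The function $h(V)=g(V)-(g(u)-\eta)|V\cap\{u\}|$ is submodular, and
$g'(T)=\min\{h(T),h(T+u)\}$. Taking the union and intersection of
minimizers shows that $g'$ is submodular. Clearly $g'$ is nondecreasing
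and $g'(\emptyset)=0$. The inequalities defining $P(g)$ for the sets $T$ and
$T+u$ together say that $x(T)\leq g'(T)$, which proves the statement about
$P(g')$. We also have
\begin{equation}
g(T\mid u)\leq g'(T)\leq g(T\mid u)+\eta.
\label{eq:sandwich}
\end{equation}

Choose $\eta$ smaller than every positive value of $\omega$. Let $A\neq\{u\}$
be connected, and partition $T=A-u$ into nonempty sets $T_1$ and $T_2$. If
$g'(T_i)=g(T_i\mid u)+\eta$ for both $i$, then
$g'(T_1)+g'(T_2)\geq g(T\mid u)+2\eta>g'(T)$. Otherwise, we may assume that
$g'(T_1)=g(T_1)$. Then
\[
g'(T_1)+g'(T_2)\geq g(T_1)+g(T_2\mid u)=g(T\mid u)+\omega(T_1,T_2+u).
\]
Since $A$ is connected, $\omega(T_1,T_2+u)\geq\omega(T_1,A\setminus T_1)>0$. So
the right side exceeds $g(T\mid u)+\eta\geq g'(T)$.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Let $g$ be a rank function on $U=A\cup B$, where $A$ and $B$ are connected,
and let $L>0$. Let $a\in A\setminus B$, $b\in B\setminus A$, and $c\in A\cap B$. If
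\eqref{eq:private} holds for $e\in\{a,b,c\}$, then $g$ has a fork of size at
most $L$.
\end{lemma}
\begin{proof}
We use induction on $|U|$. If $|U|=3$, apply Lemma~\ref{lem:three}.
Otherwise, choose $u\in U\setminus\{a,b,c\}$. Since $u$ lies in a connected set
with at least two types, $g(u)>0$. Form $g'$ as in
Lemma~\ref{lem:contract}, with $\eta$ small. The sets $A-u$ and $B-u$ are
connected for $g'$. For $e\in\{a,b,c\}$, we have $g'(e)\leq g(e)$, and
\eqref{eq:sandwich} gives $g'(e\mid U-u-e)\geq g(e\mid U-e)-\eta$. Thus the
strict inequalities~\eqref{eq:private} persist for small $\eta$. By
induction, $g'$ has a fork of size at most $L$. Adding $(g(u)-\eta)\chi_u$ to
its vector gives a fork for $g$.
\end{proof}

The witnesses of a critical pair need not satisfy~\eqref{eq:private}. We
arrange for them to do so by cutting the polymatroid with a box.

\begin{lemma}
\label{lem:fork}
If $\tau(f)<L$, then $f$ has a fork of size at most $L$.
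\end{lemma}
\begin{proof}
Let $(A,B)$ be a critical pair with witnesses $a,b,c$ and defect
$\Delta<L$. Put $C=A\cap B$ and $U=A\cup B$. A fork for the restriction of $f$ to
$U$ extends by zeros to a fork for $f$, so we may assume that $E=U$.

Order the sets $C$, $A\setminus B$, and $B\setminus A$ so that they begin with $c$,
$a$, and $b$, respectively. Let $w$ agree on $A$ with the marginal vector of
the order $(C,A\setminus B)$, and on $B$ with that of the order
$(C,B\setminus A)$. These two vectors agree on $C$. By (P2), $w(T)\leq f(T)$
whenever $T\subseteq A$ or $T\subseteq B$, with equality for $A$, $B$, and $C$.
Hence $w(U)=f(U)+\Delta$. By~\eqref{eq:critical}, each of $w_a,w_b,w_c$
exceeds $\Delta$. Choose $\varepsilon>0$ so that
\[
\Delta'=\Delta+\varepsilon|U|<\min\{L,w_a,w_b,w_c\}.
\]
Put $z_e=w_e+\varepsilon$ for all $e\in U$, and let $g$ be the rank function
$f_z$ of (P3). We check the hypotheses of Lemma~\ref{lem:reduce}.

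For $V\subseteq T\subseteq A$, we have
$f(V)+z(T\setminus V)\geq w(T)+\varepsilon|T\setminus V|$. Thus $g(T)\geq w(T)$,
and equality requires $f(T)=w(T)$. For a partition of $A$ into nonempty
sets $A_1$ and $A_2$, it follows that
\[
g(A_1)+g(A_2)\geq w(A)=f(A)\geq g(A).
\]
Equality throughout would give $f(A_1)+f(A_2)=f(A)$, which is impossible.
So $A$ is connected for $g$, and by symmetry so is $B$.

By submodularity, the marginal vector of $f$ for the order
$(C,A\setminus B,B\setminus A)$ is at most $w$. It therefore belongs to $P(g)$,
whence $g(U)\geq f(U)=z(U)-\Delta'$. For $e\in\{a,b,c\}$, we have
$g(U-e)\leq z(U-e)$ and $g(e)\leq z_e$, so
\[
g(e\mid U-e)\geq z_e-\Delta'>\max\{0,\ g(e)-L\}.
\]

Lemma~\ref{lem:reduce} now gives a fork of size at most $L$ for $g$. Its
vector is the coordinatewise maximum of two members of $P(g)$, and so is
at most $z$. Since $P(g)$ and $P(f)$ have the same members below $z$, this
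is also a fork for $f$.
\end{proof}

\subsection{Exactness and Tier Matroids}

For any region $K$ and any positive real $L$, we say that $K$ is
\emph{$L$-matroidal} if the following holds. Let $X$ be a feasible
job-set, let $0<p\leq L$, and let $R$ be a job-set disjoint from $X$ whose
jobs all have processing time $p$. Then the sets $Y\subseteq R$ for which
$X\cup Y$ is feasible are the independent sets of a matroid on $R$.

\begin{theorem}[Exact threshold]
\label{thm:main}
For any region $K$ and any positive real $L$, the following are
equivalent.
\begin{itemize}
\item[(i)] $K$ is $L$-exact.
\item[(ii)] $K$ is $L$-matroidal.
\item[(iii)] $K=P(f)$ for a rank function $f$ with $L\leq\tau(f)$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:ratio} with $k=1$ shows that (iii) implies (i).

Assume (i), and let $X$, $p$, and $R$ be as in the preceding definition.
Splitting the jobs of $X$ does not change $\Load(X)$, so we may assume that
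they are all shorter than $p$. Let $R'\subseteq R$, and let $Y$ be a maximal
subset of $R'$ such that $X\cup Y$ is feasible. Scanning $X$, then $Y$, then
$R'\setminus Y$ shows that $X\cup Y$ is a greedy output for $X\cup R'$. Hence all
such sets $Y$ have the same cardinality. This is the matroid axiom, so
(ii) holds.

Assume (ii). We first verify the condition in (P1). Let $u\geq0$, let
$K_u=\{x\in K:x\leq u\}$, let $x$ be maximal in $K_u$, and let $y\in K_u$. For
$0<p\leq L$, let $R$ contain $\lfloor u_e/p\rfloor$ jobs of processing time $p$
of each type $e$. By (ii) with $X=\emptyset$, the feasible subsets of $R$ form
a matroid. Rounding the coordinates of $x$ and $y$ down to multiples of $p$
gives the loads of two independent sets. Extend the first to a base,
and let $x^p\in K_u$ be the load of that base. Then $x^p_e\geq x_e-p$ for all
$e$, and $x^p(E)\geq y(E)-p|E|$. By compactness, the vectors $x^p$ have a
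limit point $x^*\in K_u$ as $p\to0$. Since $x^*\geq x$ and $x$ is maximal,
$x^*=x$, and so $x(E)\geq y(E)$. Thus $K=P(f)$ for a rank function $f$.

If $\tau(f)<L$, then Lemma~\ref{lem:fork} gives a fork $(z,a,b,c)$ of size
$p\leq L$. Let $X$ be a job-set with load $z-p(\chi_a+\chi_b+\chi_c)$, and let
$R$ consist of jobs $\alpha,\beta,\gamma$ of processing time $p$ and types
$a,b,c$. Then $X+\alpha+\beta$ and $X+\gamma$ are feasible, but $X+\gamma+\alpha$
and $X+\gamma+\beta$ are not. This contradicts (ii), so (iii) holds.
\end{proof}

In particular, the greedy algorithm is optimal for all job-sets if and
only if the region is a polymatroid with no critical pair. Laminar
regions have this property, because the constraints on a tier are then
those of a laminar matroid.

The following corollary was proved for deadlines by Menezes and
Plaxton~\cite[Secs.~4 and~5]{MenezesPlaxton26}. Given
Theorem~\ref{thm:main}, their reasoning carries over with little change.

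\begin{corollary}[Structure below the threshold]
\label{cor:structure}
Let the region be $P(f)$, and let $S$ be a job-set with processing times
at most $\tau(f)$.
\begin{itemize}
\item[(a)] For each $p$, the matroid $M_p$ of subsets of $S^{=p}$ that can be
added to a greedy output for $S^{<p}$ does not depend on that output. The
greedy outputs for $S$ are the bases of the direct sum of these matroids.
\item[(b)] For $1\leq i\leq\Opt(S)$, a set consists of the first $i$ jobs
accepted under some SJF order if and only if it has minimum work among
the feasible $i$-subsets of $S$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $X$ be a greedy output for $S^{<p}$ and let $R\subseteq S^{=p}$. Adding to
$X$ a maximal addable subset of $R$ gives a greedy output for
$S^{<p}\cup R$. Hence the rank of $R$ is $\Opt(S^{<p}\cup R)-\Opt(S^{<p})$,
which does not involve $X$. Every scan selects a base of each $M_p$, and any
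prescribed bases are selected if they are listed first in their tiers.
This proves (a).

Let $Y$ be a feasible $i$-subset with processing times
$q_1\leq\cdots\leq q_i$. Every scan accepts $\Opt(S^{\leq q_j})\geq j$ jobs from
$S^{\leq q_j}$, so its $j$th accepted job has processing time at most $q_j$.
Thus its first $i$ accepted jobs have minimum work. If $Y$ also has minimum
work, then equality holds for every $j$, and so every scan accepts exactly
$|Y^{=p}|$ jobs from each tier $p<q_i$. Break ties in favor of $Y$. By
induction on the tiers, the scan accepts exactly $Y^{=p}$ for each $p<q_i$,
and then begins tier $q_i$ by accepting $Y^{=q_i}$. This proves (b).
\end{proof}

Menezes and Plaxton also obtain the rank of a tier by dividing a
contracted polymatroid rank by $p$ and rounding down. That formula does not
extend, even to laminar regions. Take the region $[0,3]^2$ and two jobs of
processing time $2$ of each type. The formula gives
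$\lfloor6/2\rfloor=3$, whereas only two jobs fit.

\section{Beyond the Threshold}
\label{sec:beyond}

We first show that the triangular numbers in Theorem~\ref{thm:ratio}
cannot be increased.

\begin{theorem}[Tightness]
\label{thm:tight}
Let $k\geq2$ be an integer, let $t>0$, and let $p>\binom k2t$. There are a
rank function $f$ with $\tau(f)=t$ and a job-set $S$ with all processing
times equal to $p$ such that $\Opt(S)=k$ and some greedy output has one job.
\end{theorem}
\begin{proof}
Define $\delta>0$ by $p=\binom k2t+k\delta$, and put
$\phi(j)=\binom j2t+j\delta$. Let $E=\{1,\ldots,k\}+c$. For
$T\subseteq\{1,\ldots,k\}$, define
\[
f(T)=p|T|,\qquad f(T+c)=p(|T|+1)-\phi(|T|).
\]
For $i\in\{1,\ldots,k\}\setminus T$, the marginals are $f(i\mid T)=p$,
$f(i\mid T+c)=p-\delta-t|T|$, and $f(c\mid T)=p-\phi(|T|)$. They are
nonnegative and do not increase as the conditioning set grows, so $f$ is a
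rank function.

Every connected set with at least two types contains $c$. So a critical
pair has the form $(T+c,T'+c)$, where neither of $T,T'$ contains the other.
Its defect is $t\,|T\setminus T'|\,|T'\setminus T|\geq t$. The sets $\{1,c\}$ and
$\{2,c\}$ are connected and have defect $t$. They form a critical pair,
because $f(c)=p>t$ and $f(1\mid c)=f(2\mid c)=p-\delta>t$. Hence $\tau(f)=t$.

Let $S$ contain one job of each type. The jobs of types $1,\ldots,k$ form a
feasible set. The job of type $c$ is feasible by itself, but since
$f(\{i,c\})=2p-\delta$, it is not feasible with any other job. Scanning it
first gives the result.
\end{proof}

Thus, for $0<t<\infty$, the worst ratio over all polymatroids with
threshold $t$ and all job-sets with processing times at most $L$ is the
least integer $k\geq1$ such that $L\leq\binom{k+1}2t$.

A feasibility test in $P(f)$ is a submodular minimization, which takes
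polynomial time for rational data given an oracle for $f$~\cite{GLS81}. So
the admission problem is polynomially solvable up to the threshold. The
next theorem shows that no larger multiple of the threshold has this
property. Its proof adapts the hidden-set construction used for matroid
parity by Lov\'asz~\cite{Lovasz81} and by Jensen and
Korte~\cite{JensenKorte82}; the new point is the bound on $\tau(f)$.

\begin{theorem}[Hardness just above the threshold]
\label{thm:hard}
Fix a rational $\varepsilon$ with $0<\varepsilon<1$. Consider instances with one
job of processing time $1$ per type and with $\tau(f)\geq1-\varepsilon$. A
deterministic algorithm that computes $\Opt(S)$ needs $2^{\Omega(|E|)}$
evaluations of $f$ in the worst case. If $f$ is given by a Boolean circuit,
then computing $\Opt(S)$ is NP-hard.
\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/2$, let $2\leq q<|E|$, and let $\mathcal H$ be a family of
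$q$-subsets of $E$. Put $f(T)=q-\delta$ if $|T|=q$ and $T\notin\mathcal H$, and put
$f(T)=\min\{|T|,q\}$ otherwise. A marginal $f(e\mid T)$ with $e\notin T$ equals
$1$ if $|T|<q-1$, lies in $\{1-\delta,1\}$ if $|T|=q-1$, lies in $\{0,\delta\}$ if
$|T|=q$, and equals $0$ if $|T|>q$. Since $\delta<1/2$, $f$ is a rank function.

Let $(A,B)$ be critical. A connected set with at least two types has at
least $q$ types, and Lemma~\ref{lem:grow} gives $f(A),f(B)<q$. Hence
$|A|=|B|=q$ and $|A\cap B|\leq q-1$, so
\[
\Defect(A,B)\geq2(q-\delta)-q-(q-1)=1-\varepsilon.
\]
Thus $\tau(f)\geq1-\varepsilon$. Moreover, $\Opt(S)=q$ if and only if
$\mathcal H$ is nonempty. To distinguish the empty family from all
one-member families, a deterministic algorithm must evaluate $f$ on all
$q$-sets; take $q=\lfloor|E|/2\rfloor$. Taking $\mathcal H$ to be the family of
$q$-cliques of a graph on $E$ proves NP-hardness.
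\end{proof}

\section{Evaluating the Threshold}
\label{sec:eval}

We begin by observing that only the facets of $P(f)$ matter. The closure of
a set $A$ is $\bar A=\{e\in E:f(e\mid A)=0\}$, and $A$ is closed if $A=\bar A$.
Types of rank zero occur in no critical pair and may be discarded.

\begin{lemma}
\label{lem:closed}
Assume that every type has positive rank. If $(A,B)$ is critical, then
$(\bar A,\bar B)$ is critical and $\Defect(\bar A,\bar B)\leq\Defect(A,B)$.
\end{lemma}
\begin{proof}
Suppose that $\bar A$ has a partition into nonempty sets $T_1,T_2$ with
$\omega(T_1,T_2)=0$. Since $A$ is connected and $\omega$ is nondecreasing, $A$
lies in one part, say $T_1$. Then $f(T_1)=f(\bar A)$ and $f(T_2)=0$, a
contradiction. So $\bar A$ is connected, as is $\bar B$.

Let $a,b,c$ be witnesses for $(A,B)$, and let $C=A\cap B$.
Condition~\eqref{eq:critical} says that $\omega(A,B)$ is less than each of
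$f(C+a)$, $f(C+b)$, and $f(C)+f(c)$. Taking closures leaves $\omega(A,B)$
unchanged and can only enlarge $C$. So these inequalities persist, and the
defect does not increase. Finally, $a\in\bar B$ would give
$f(C+a)\leq f(\bar A\cap\bar B)\leq\omega(A,B)$. Hence $a\notin\bar B$, and
likewise $b\notin\bar A$.
\end{proof}

When all types have positive rank, the facets of $P(f)$ other than the
nonnegativity constraints are the inequalities $x(T)\leq f(T)$ for the closed
connected sets $T$~\cite{Edmonds70}. If a polymatroid is given by a list of
rational inequalities, then linear programming identifies its facets and
evaluates $f$. By Lemma~\ref{lem:closed}, its threshold can then be computed
in polynomial time.

\subsection{Release Times and Deadlines}

Let each type $e$ have a window $W_e=(r_e,d_e)$ with $r_e<d_e$. For any set $T$
of types, let $W_T=\bigcup_{e\in T}W_e$, and let $f(T)$ be the total length
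$|W_T|$. A job-set can be scheduled preemptively on one machine, with every
job inside its window, if and only if its load lies in
$P(f)$~\cite{Horn74}. The resulting problem is solvable by dynamic
programming for all windows~\cite{Lawler90}. We determine when the greedy
algorithm suffices.

We call a pair of types $(a,b)$ \emph{staggered} if $r_a<r_b$ and $d_a<d_b$; the
two windows need not meet. For any staggered pair, we define
\[
N(a,b)=\{e\in E : r_a<r_e\text{ and }d_e<d_b\},\qquad
\delta(a,b)=\bigl|(W_a\cap W_b)\setminus W_{N(a,b)}\bigr|.
\]
The pair is \emph{bridged} if some connected component of $W_{N(a,b)}$ meets
both $W_a$ and $W_b$ and contains a window $W_c$, with $c\in N(a,b)$, that is
longer than $\delta(a,b)$.

\begin{theorem}[Windows]
\label{thm:windows}
The threshold $\tau(f)$ is the minimum of $\delta(a,b)$ over all bridged pairs.
In particular, the greedy algorithm is optimal for all job-sets with the
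given windows if and only if no pair is bridged.
\end{theorem}
\begin{proof}
We have $\omega(A,B)=|W_A\cap W_B|$ and
$\Defect(A,B)=|(W_A\cap W_B)\setminus W_{A\cap B}|$. Since the windows are open, a
nonempty set $T$ is connected if and only if $W_T$ is an interval, that is,
if and only if the intersection graph of its windows is connected.

Let $(a,b)$ be bridged by way of $c$. Let $C$ consist of the types in $N(a,b)$
whose windows lie in components of $W_{N(a,b)}$ that meet both $W_a$ and
$W_b$. Then $C+a$ and $C+b$ are connected. Every component that meets
$W_a\cap W_b$ is included, so $\Defect(C+a,C+b)=\delta(a,b)<f(c)$. A short interval
just to the right of $r_a$ lies in $W_a$ and avoids $W_b\cup W_C$, so
$f(a\mid C)>\delta(a,b)$. Symmetrically, $f(b\mid C)>\delta(a,b)$. Hence
$(C+a,C+b)$ is critical and $\tau(f)\leq\delta(a,b)$.

Conversely, let $(A,B)$ be critical, with witness $c\in A\cap B$. The intervals
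$W_A$ and $W_B$ meet, and by Lemma~\ref{lem:grow} neither contains the other.
So we may assume that $W_A=(r,d)$ and $W_B=(r',d')$ with $r<r'<d<d'$. Let $G$ be
the set of all types with windows inside $(r',d)$. Then $G\supseteq A\cap B$. Let
$Q$ be the component of $W_G$ that contains $W_c$. In the intersection graph
of $A$, follow a path from $c$ to a type with release time $r$, and let $a$ be
the first type on the path outside $G$. Then $r_a<r'$, $d_a\leq d$, and $W_a$
meets $Q$. Symmetrically, there is a type $b\in B$ such that $r_b\geq r'$,
$d_b>d$, and $W_b$ meets $Q$. The pair $(a,b)$ is staggered and
$G\subseteq N(a,b)$, so
\[
\delta(a,b)\leq\Defect(A,B)<|W_c|.
\]
The component of $W_{N(a,b)}$ containing $Q$ shows that $(a,b)$ is bridged.
This proves the formula, and Theorem~\ref{thm:main} gives the last
statement.
\end{proof}

For example, let $W_a=(0,10)$, $W_b=(1,11)$, and $W_c=(3,3+\ell)$, where
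$0<\ell<7$. The only staggered pair is $(a,b)$, and $\delta(a,b)=9-\ell$. If
$\ell\leq9/2$, then the greedy algorithm is optimal for all job-sets. The region
is not laminar, since both $x_a+x_c\leq10$ and $x_b+x_c\leq10$ define facets. If
$\ell>9/2$, then the algorithm is optimal for processing times up to $9-\ell$, and
for no larger bound.

\subsection{Matroid Polytopes}

Let $f$ be the rank function of a matroid $M$ on $E$, so that $P(f)$ is its
independent set polytope. Processing times remain arbitrary positive
reals. Let $M(K_4^-)$ be the cycle matroid of $K_4$ with one edge deleted.
It has rank three and consists of two three-point lines through a common
point.

\begin{theorem}[Matroids]
\label{thm:matroid}
If $M$ has an $M(K_4^-)$ minor, then $\tau(f)=0$. Otherwise, $\tau(f)=\infty$.
\end{theorem}
\begin{proof}
Defects are integers and marginals are at most $1$, so every critical pair
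has defect $0$. Hence $\tau(f)$ is $0$ or $\infty$.

Suppose that $M(K_4^-)$ is a restriction of $M/I$, where $I$ is independent.
Its two lines form a critical pair, so it has a fork by
Lemma~\ref{lem:fork}. A vector $x$ on the minor lies in the polytope of the
minor if and only if $x+\sum_{e\in I}\chi_e\in P(f)$. Thus $f$ has a fork. As in
the proof of Theorem~\ref{thm:main}, $P(f)$ is then not $L$-matroidal for some
$L$, and so $\tau(f)<\infty$.

Conversely, let $(A,B)$ be critical. Extend a base $I$ of $A\cap B$ to bases
$I_A$ of $A$ and $I_B$ of $B$. By~\eqref{eq:critical}, the sets $I$,
$I_A\setminus I$, and $I_B\setminus I$ are nonempty. Say that two sets cross if they
meet and neither contains the other; thus $I_A$ and $I_B$ cross. Since the
defect is $0$, the spanning set $I^*=I_A\cup I_B$ of $A\cup B$ has $f(A\cup B)$
elements and is independent. For $e\in(A\cup B)\setminus I^*$, let $F_e+e$ be the
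fundamental circuit of $e$, where $F_e\subseteq I^*$.

We claim that two of the sets $F_e$ cross. Suppose not. For
$e\in A\setminus I_A$, we have $F_e\subseteq I_A$. The maximal such sets $F_e$,
together with the uncovered singletons, partition $I_A$. If a block $J$ were
a proper subset of $I_A$, then every element of $A$ would be spanned by $J$ or
by $I_A\setminus J$. This would split $A$ into nonempty sets of ranks $|J|$ and
$|I_A\setminus J|$, although $A$ is connected. Since $|I_A|\geq2$, it follows that
$I_A$ is one of the sets $F_e$. The same holds for $I_B$, a contradiction.

So there are $e$ and $e'$ with elements $a\in F_e\setminus F_{e'}$,
$b\in F_{e'}\setminus F_e$, and $c\in F_e\cap F_{e'}$. Restrict $M$ to $I^*+e+e'$ and
contract $I^*\setminus\{a,b,c\}$. The resulting five-element matroid has base
$\{a,b,c\}$ and circuits $\{e,a,c\}$ and $\{e',b,c\}$, so it is $M(K_4^-)$.
\end{proof}

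Fife and Oxley~\cite{FifeOxley17} proved that the excluded minors for
laminar matroids are the matroids $Y_r$ with $r\geq3$, where $Y_r$ is the
parallel connection of two $r$-element circuits, truncated to rank $r$. The
first of these is $M(K_4^-)$, and it is a minor of none of the others. Thus
the greedy algorithm is optimal for all job-sets on the polytope of every
$Y_r$ with $r\geq4$, although none of these matroids is laminar.

\section{Concluding Remarks}
\label{sec:concs}

For compact down-closed regions, Moore's greedy algorithm is optimal on all
job-sets with processing times at most $L$ exactly when the tiers up to $L$
are always matroids. This happens exactly when the region is a polymatroid
in which no critical pair has defect less than $L$. Deadlines and laminar
regions have no critical pairs at all, and neither do some regions with
crossing constraints. Above a positive threshold, the worst-case ratio
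grows like $\sqrt{2L/\tau}$.

Two questions remain. Our counterexamples may use several jobs of one type.
If each type has at most one job, then the condition $L\leq\tau(f)$ is still
sufficient but is no longer necessary; for instance, the algorithm is then
optimal on every region that is symmetric in the types. What is the right
condition in that model? Also, Theorem~\ref{thm:hard} concerns exact
optimization only. How much better than the ratio of
Theorem~\ref{thm:ratio} can a polynomial-time algorithm do?

\end{document}
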